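# Divergence Estimation From Two Samples With Unknown Dependence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two samples are observed. Each is independent and identically distributed (i.i.d.), but nothing is known about their joint distribution. Wang, Kulkarni, and Verdú proposed divergence estimators for this model. We determine its minimax rates for the Kullback–Leibler divergence and all smooth $f$-divergences between densities of smoothness $s$ in dimension $d$. With equal sample sizes, the error $n^{-1/2}$ is attainable exactly when $s\ge d/2$, whereas $s>d/4$ suffices for independent samples. Testing whether the densities are equal becomes as hard as estimating them. With sizes $n\le m$, dependence adds an error of order $(nm)^{-s/(2s+d)}$ or $(m^{-1}\log n)^{2s/(4s+d)}$, according to whether $m$ is below or above $n^{1+4s/d}$. Away from this transition, our upper and lower bounds match within constant factors. We also find the testing rate as a function of the mutual information between the samples. The converses construct couplings under which samples from one density have the same observable law as samples from two different densities.**

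***Index Terms*—Bias correction, coupling, data-dependent partition, divergence, homogeneity testing, minimax rate.**

## I. Introduction

Let $P$ and $Q$ have densities $p$ and $q$. For a convex function $f$ with $f(1)=0$, their $f$-divergence is

$$D_f(P\,\|\,Q)=\int\phi(p,q)\,dx,\qquad \phi(p,q)=qf(p/q). \tag{1}$$

The choice $f(t)=t\log t$ gives the Kullback–Leibler divergence. We wish to estimate (1) from an i.i.d. sample $X_1,\dots,X_n$ of $P$ and an i.i.d. sample $Y_1,\dots,Y_m$ of $Q$.

Wang, Kulkarni, and Verdú [1] proposed estimators based on data-dependent partitions, and they explicitly allowed the two samples to depend on each other. This matters when data sets overlap without record linkage, or when simulations share random numbers. If the data come in known independent pairs, the dependence can be removed by discarding half of each sample. In general there is no such pairing.

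Independence does enter [1] in the bias correction, where it removes the term that multiplies the sampling error of $X$ by that of $Y$. It was left undecided whether this term can be removed by other means, and hence how fast divergence can be estimated in the model of [1].

For a single sample, the optimal error for a smooth integral functional of a density of smoothness $s$ is $n^{-1/2}+n^{-4s/(4s+d)}$ [2]–[5]. For two independent samples, Krishnamurthy *et al.* [6] proved this lower bound for divergences and attained $n^{-1/2}$ when $s>d/4$. Later work treats unbounded supports [7], [8] and smoothness of the density ratio alone [9]. Equality of two densities can be tested at separation $n^{-2s/(4s+d)}$, which is smaller than the error in estimating either [10], [11]. Similar gains hold on large alphabets [12]–[14]. The two-sample results among these assume independence. We know of no minimax analysis without it.

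In this paper we show that the mixed term cannot be removed, and we determine the resulting rates of estimation and testing. For rough densities, the effect of dependence persists until the larger sample has order $n^2\log n$ points. On the line, with equal sample sizes, the basic estimator of [1] turns out to be rate optimal in the model for which it was proposed.

Our estimator builds on the higher order expansions of [3]–[5]. The new issue is that the estimate of one density may conspire with the sampling error of the other. Our converses use Le Cam's method of two priors and the standard perturbations of [3], [10]. Their new ingredients are the couplings in Lemmas 4 and 5. Inference under arbitrary dependence is familiar from the combination of $p$-values [15]. First-order estimators are also known to be optimal in a different setting, where the data are independent but no smoothness is available [16].

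Section II states the rates and proves the upper bounds. Section III proves the lower bounds. Section IV treats limited dependence, and Section V considers partition estimators and finite alphabets.

## II. Estimation From Dependent Samples

### A. Model and Minimax Rates

Fix $s>0$, $d\ge1$, and $L>1$, and put $\alpha=s/d$. Let $\mathcal F$ consist of the densities on $[0,1]^d$ with $1/L\le p\le L$ and Hölder norm $\|p\|_{C^s}\le L$. This norm is the maximum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constants, with exponent $s-\lceil s\rceil+1$, of the highest ones.

We assume that $f$ is infinitely differentiable on $(0,\infty)$ and that $f''(1)>0$. The function $tf(1/t)$ has the same properties, so we may exchange the samples and take $n\le m$.

A *coupling* of the samples is any joint law with marginals $P^n$ and $Q^m$. It is unknown and may depend on $p$ and $q$. Define

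$$R(n,m)=\inf_{\hat D}\ \sup_{p,q\in\mathcal F}\ \sup_{\text{couplings}}\mathrm E\,|\hat D-D_f(P\,\|\,Q)|.$$

Let $\epsilon(n,m)$ be the infimum of the $\epsilon$ for which some test of $p=q$ against $\|p-q\|_1\ge\epsilon$ has error probability at most $1/3$, for all such pairs in $\mathcal F$ and all couplings.

Throughout, $n$ is sufficiently large, and the symbols $\lesssim$ and $\asymp$ hide constants independent of the sample sizes. Put $\rho_n=n^{-4s/(4s+d)}$ and

$$\Delta=\begin{cases}(nm)^{-s/(2s+d)},& m\le n^{1+4s/d}\quad\text{(dense case)},\\ (m^{-1}\log n)^{2s/(4s+d)},& m>n^{1+4s/d}\quad\text{(sparse case)}.\end{cases} \tag{2}$$

*Theorem 1:* For all $m\ge n$,

$$R(n,m)\lesssim n^{-1/2}+\rho_n+\Delta,\qquad \epsilon(n,m)^2\lesssim\rho_n+\Delta. \tag{3}$$

For each fixed $\tau>0$, both reverse inequalities hold whenever $|\log m/\log n-(1+4s/d)|\ge\tau$.

Since $R$ and $\epsilon$ are nonincreasing in $m$, the bounds are also tight within a factor $n^{o(1)}$ at the transition. For equal sizes, the theorem gives

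$$R(n,n)\asymp n^{-1/2}+n^{-2s/(2s+d)},\qquad \epsilon(n,n)\asymp n^{-s/(2s+d)}. \tag{4}$$

The second expression is the minimax rate for estimating the density itself.

The theorem also says when dependence costs nothing. The estimation rate $n^{-1/2}+\rho_n$, which is optimal even when $q$ is known, is attained:

- for all $m\ge n$, when $s\ge d/2$;
- if and only if $m\gtrsim n^{d/(2s)}$, when $d/4<s<d/2$;
- if and only if $m\gtrsim n^2\log n$, when $s<d/4$.

Both halves of the proof use partitions of $[0,1]^d$ into congruent cubes. The number of cubes is called the resolution and is always rounded up to a $d$th power. The main resolution is

$$k=(nm)^{1/(4\alpha+2)}\ \ \text{(dense)},\qquad k=(m/\log n)^{1/(4\alpha+1)}\ \ \text{(sparse)}. \tag{5}$$

It satisfies

$$\frac km\lesssim\Delta\asymp k^{-2\alpha}\asymp\begin{cases}k/\sqrt{nm}&\text{(dense)},\\ \sqrt{k\log n/m}&\text{(sparse)},\end{cases} \tag{6}$$

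and $k\lesssim n$ in the dense case.

If $m\ge n^2\log n$, then $\Delta\lesssim\rho_n$. This is immediate in the sparse case. In the dense case we then have $\alpha\ge1/4$ and $\Delta\le n^{-3\alpha/(2\alpha+1)}\le\rho_n$. Surplus observations can be discarded, and the lower bounds $n^{-1/2}$ and $\rho_n$ will be proved for every $m$. We may therefore assume $m\le\lceil n^2\log n\rceil$.

### B. The Estimator

At resolution $b$, let $g_b$ be the orthogonal projection of a function $g$ onto the functions that are polynomials of degree at most $\lceil s\rceil-1$ on each cube. The projection kernel $K_b(x,x')$ is $O(b)$ and vanishes unless $x,x'$ lie in the same cube. Taylor's theorem gives

$$\|g-g_b\|_\infty\lesssim\|g\|_{C^s}\,b^{-\alpha}.$$

Let $\hat q_b=m^{-1}\sum_iK_b(\cdot,Y_i)$ and $v_b=\hat q_b-q_b$. Apply Bernstein's inequality to the boundedly many coefficients on each cube $A$. For $b\le m/\log m$, it gives

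$$\mathrm E\sup_A|v_b|^4\lesssim(b/m)^2,\qquad \mathrm E\|v_b\|_\infty^2\lesssim b\log n/m. \tag{7}$$

Split the $X$ sample into halves. From the first half, form the projection estimate at resolution $k_0=n^{1/(2\alpha+1)}$, and clip it to $[1/L,L]$. Call the result $\tilde p$, and put $h=p-\tilde p$. Then

$$\sup_x\mathrm E\,h(x)^4\lesssim k_0^{-4\alpha}\le\rho_n. \tag{8}$$

Let $P_n$ be the empirical measure of the second half, and $Q_m$ that of the $Y$ sample.

We next define estimates of $\int wh^j$ for $j=2,3$ and a bounded weight $w$. Put

$$b_2=\max\{n,n^{2/(4\alpha+1)}\},\qquad b_3=\sqrt{nb_2}.$$

Given $j$, write $\xi_i=K_{b_j}(\cdot,X_i)-\tilde p$. Let $U_j(w)$ be the average, over distinct indices $i_1,\dots,i_j$ in the second half, of

$$j\Big[(w\xi_{i_2}\cdots\xi_{i_j})(X_{i_1})-\int\tilde p\,w\xi_{i_2}\cdots\xi_{i_j}\Big]-(j-1)\int w\xi_{i_1}\cdots\xi_{i_j}. \tag{9}$$

Modify $\phi$ outside $[1/L,L]^2$ so that it is smooth and compactly supported on $\mathbb R^2$. Write $\phi_j=\partial_p^j\phi/j!$, and put $k'=(k/k_0)^2$. Our estimator is

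$$\hat D=\int\big[\phi(\tilde p,\hat q_k)-\tilde p\,\phi_1(\tilde p,\hat q_k)\big]+P_n\phi_1(\tilde p,\hat q_k)+\sum_{j=2}^3U_j\big(\phi_j(\tilde p,\hat q_{k'})\big). \tag{10}$$

The last sum is omitted when $\alpha\ge1/2$. Its separate resolution $k'$ makes the weights stable enough to withstand any coupling.

### C. Convergence Analysis

The first lemma controls the mixed term. The second controls the higher order terms.

*Lemma 1:* Let $F(x,t)$ be determined by the first half of the $X$ sample, with $\partial_tF$ and $\partial_t^2F$ bounded by a constant. For every $b\le k$ and every coupling,

$$\mathrm E\,\big|(P_n-P)[F(\cdot,\hat q_b)-F(\cdot,q_b)]\big|\lesssim\Delta.$$

*Proof:* In the sparse case, the quantity is $O(\|v_b\|_\infty)$, and (6) and (7) apply.

In the dense case, the bracket equals $wv_b+O(v_b^2)$, where $w=\partial_tF(\cdot,q_b)$. Expand $v_b=\sum_l\beta_le_l$ in an orthonormal basis of the projection space. There are $O(b)$ terms, and

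$$\mathrm E\beta_l^2\lesssim1/m,\qquad \mathrm E[(P_n-P)(we_l)]^2\lesssim1/n.$$

The Cauchy–Schwarz inequality gives $\mathrm E|(P_n-P)(wv_b)|\lesssim b/\sqrt{nm}$.

Since $b\lesssim n$, each cube has $\mathrm EP_n(A)^2\lesssim b^{-2}$. Cauchy–Schwarz on each cube and (7) then give $\mathrm E(P_n+P)v_b^2\lesssim b/m$. Both bounds are $O(\Delta)$ by (6). □

*Lemma 2:* Let $j\in\{2,3\}$. There is a random variable $W$ with $\mathrm EW^2\lesssim1$ such that $|U_j(w)|\le W\|w\|_\infty$ for all $w$ simultaneously. If $w$ is bounded by a constant and determined by the first half of the $X$ sample, then

$$\mathrm E\Big|U_j(w)-\int wh^j\Big|\lesssim n^{-1/2}+\rho_n.$$

*Proof:* Condition on the first half, and put $b=b_j$. Expanding (9) gives a constant of size $O(\|w\|_\infty)$ and boundedly many U-statistics of orders $1\le i\le j$. A kernel of order $i$ is bounded by a constant times $\|w\|_\infty$ times

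$$b^{i-1}\,\mathbf 1\{\text{its }i\text{ arguments lie in one cube}\}. \tag{11}$$

The kernel (11) has mean $O(1)$. Its conditional expectation given $l$ arguments has second moment $O(b^{l-1})$. By Hoeffding's variance formula, a U-statistic whose kernel is dominated by (11) has variance of order at most

$$\sum_{l=1}^j b^{l-1}n^{-l}\lesssim b_2/n^2\lesssim n^{-1}+\rho_n^2.$$

We can thus take $W$ to be a constant multiple of the sum of the U-statistics with kernels (11).

It remains to bound the bias. With $\bar h=p_b-\tilde p$, the conditional mean of $U_j(w)$ is $\int w[jh\bar h^{j-1}-(j-1)\bar h^j]$. The bracket differs from $h^j$ by at most

$$C(p-p_b)^2(|h|+|\bar h|)^{j-2}.$$

For $j=2$, this is $O(b_2^{-2\alpha})=O(\rho_n)$. For $j=3$, its expectation is $O((nb_2k_0)^{-\alpha})$. This is again $O(b_2^{-2\alpha})$, because $b_2\lesssim nk_0$. □

*Proof of the upper bounds in Theorem 1:* Suppose first that $\alpha<1/2$. A Taylor expansion in the first argument gives

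$$\hat D-D_f=e_1+e_2+e_3+O\Big(\int h^4\Big),$$

where

$$\begin{aligned}e_1&=\int[\phi(p,\hat q_k)-\phi(p,q)],\\ e_2&=(P_n-P)\phi_1(\tilde p,\hat q_k),\\ e_3&=\sum_{j=2}^3\Big[U_j\big(\phi_j(\tilde p,\hat q_{k'})\big)-\int\phi_j(\tilde p,\hat q_k)h^j\Big].\end{aligned}$$

The remainder is controlled by (8).

The function $g=\partial_q\phi(p,q)$ has bounded $C^s$ norm. By orthogonality,

$$e_1=(Q_m-Q)g_k-\int(g-g_k)(q-q_k)+O(\|\hat q_k-q\|_2^2).$$

Hence $\mathrm E|e_1|\lesssim m^{-1/2}+\Delta$.

If $\hat q_k$ is replaced by $q_k$ in $e_2$, the result has variance $O(1/n)$ and mean zero. Lemma 1 therefore gives $\mathrm E|e_2|\lesssim n^{-1/2}+\Delta$.

In $e_3$, replace both weights by $\phi_j(\tilde p,q_{k'})$. What remains is bounded by Lemma 2. By Cauchy–Schwarz and (6)–(8), the replacement inside the integrals has expected cost of order at most

$$(k^{-\alpha}+k'^{-\alpha})k_0^{-2\alpha}\lesssim k^{-2\alpha}+k_0^{-4\alpha}\lesssim\Delta+\rho_n.$$

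The replacement inside $U_j$ costs $O(W\|v_{k'}\|_\infty)$. By (7), it suffices to check that

$$\sqrt{k'\log n/m}\lesssim\Delta. \tag{12}$$

In the dense case, (12) follows from $k_0\ge\sqrt{n\log n}$, which holds because $\alpha<1/2$. In the sparse case, $k\lesssim n^{2/(4\alpha+1)}\le k_0^2$. Thus $k'\lesssim k$, and (12) follows from (6).

When $\alpha\ge1/2$, we stop the expansion at first order. The remainder has expectation $O(k_0^{-2\alpha})=O(n^{-1/2})$. This proves the bound on $R$.

For testing, take $b=\min\{k,n^{2/(4\alpha+1)}\}$. Let $S_X$ be the average of $K_b$ over distinct pairs from the second half of the $X$ sample, and let $S_Y$ be the corresponding average for the $Y$ sample. Put

$$\hat S=S_X+S_Y-2P_n\hat q_b.$$

With $z=p_b-q_b$, the Hoeffding decomposition gives

$$\hat S=\|z\|_2^2+2(P_n-P)z-2(Q_m-Q)z+S_X^\circ+S_Y^\circ-2(P_n-P)v_b. \tag{13}$$

Each degenerate part $S_X^\circ,S_Y^\circ$ involves only one sample and has second moment $O(b/n^2)$. Lemma 1 bounds the last term. Writing $\epsilon_0^2=\rho_n+\Delta$, we obtain

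$$\mathrm E\big|\hat S-\|z\|_2^2\big|\lesssim\epsilon_0\|z\|_2+\epsilon_0^2,\qquad \|z\|_2\ge\|p-q\|_1-O(\epsilon_0).$$

Reject when $\hat S>C\epsilon_0^2$, with $C$ large. By Markov's inequality, both errors are at most $1/3$ once the separation is a sufficiently large multiple of $\epsilon_0$. □

## III. Limits of Bias Correction

The term $\Delta$ came from bounding the mixed error by its worst case. One might hope instead to estimate that error and subtract it. We show that this is impossible: correlation between the sampling errors can imitate correlation between the densities.

### A. Reduction to One Cell

Fix a nonzero smooth function $\psi$ supported inside the unit cube, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_A$ be its copy, of the same height, on the cube $A$. At any resolution $k\to\infty$, put

$$p=1+a\sum_A\theta_A\psi_A,\qquad q=1+a\sum_A\eta_A\psi_A,\qquad a=c_0k^{-\alpha}. \tag{14}$$

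If $c_0$ is small, these densities belong to $\mathcal F$ for all $\theta_A,\eta_A\in[-1,1]$.

Set $\lambda=2n/k$ and $\mu=2m/k$. Let $\mathsf P_\theta$ and $\mathsf Q_\eta$ be the laws of Poisson processes on the unit cube with intensities $\lambda(1+a\theta\psi)$ and $\mu(1+a\eta\psi)$. For $a\le1/2$, the Poisson likelihood formula gives

$$\int\frac{(d\mathsf Q_{\eta'})^2}{d\mathsf Q_\eta}=\exp\Big(\mu\int\frac{a^2(\eta-\eta')^2\psi^2}{1+a\eta\psi}\Big)\le e^{J(\eta-\eta')^2},\qquad J=2\mu a^2. \tag{15}$$

The same bound holds for $\mathsf P$, with $\lambda$ in place of $\mu$.

A *cell model* consists of a prior on $(\theta,\eta)$ and a coupling of $\mathsf P_\theta$ and $\mathsf Q_\eta$ for each parameter value. Its *observable law* is the average of these couplings under the prior.

*Lemma 3:* Suppose two cell models have observable laws within $o(1/k)$ in total variation. Suppose that $\theta=\eta$ in the first, and that $\mathrm E|\theta-\eta|\gtrsim1$ in the second. Then $\epsilon(n,m)\gtrsim a$ and $R(n,m)\gtrsim a^2$.

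*Proof:* Use independent copies of either cell model in the $k$ cubes. Given the parameters, this produces Poisson processes with intensities $2np$ and $2mq$.

List the points of each process in random order, and keep the first $n$ and $m$ points, respectively. If a list is too short, complete it with fresh draws from its density. This occurs with probability $o(1)$. Given the parameters, the result is exactly a coupling of $P^n$ and $Q^m$. After averaging over the parameters, the two resulting laws of the data are within $o(1)$.

In the first model, $p=q$. In the second, the law of large numbers gives $\|p-q\|_1\gtrsim a$ with probability tending to one. Since $f''(1)>0$ and $a\to0$, this implies $D_f\gtrsim\|p-q\|_2^2\gtrsim a^2$. Every test between the two models has errors summing to at least $1-o(1)$, and both claims follow. □

### B. Equal Sample Sizes

When neither sample reveals much about a single cell, a short construction suffices.

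*Lemma 4:* Let $\mathsf P_\pm$ and $\mathsf Q_\pm$ be probability measures such that all four of $\chi^2(\mathsf P_\mp\|\mathsf P_\pm)$ and $\chi^2(\mathsf Q_\mp\|\mathsf Q_\pm)$ are at most $\omega\le1$. For $\theta,\eta\in\{\pm1\}$, there are couplings $\Gamma_{\theta\eta}$ of $\mathsf P_\theta$ and $\mathsf Q_\eta$ such that

$$\frac14\sum_{\theta,\eta}\Gamma_{\theta\eta}=\frac12\sum_\theta\mathsf P_\theta\otimes\mathsf Q_\theta. \tag{16}$$

Each coupling has mutual information at most $9\omega^2$.

*Proof:* The total variation distance $t$ between $\mathsf P_+$ and $\mathsf P_-$ satisfies $t^2\le\omega/4\le1/4$. Put $M=(\mathsf P_+\wedge\mathsf P_-)/(1-t)$ and

$$G_+=(\mathsf P_+-\mathsf P_-)^+-tM,\qquad G_-=tM-(\mathsf P_--\mathsf P_+)^+.$$

These signed measures have mass zero and sum to $\mathsf P_+-\mathsf P_-$. They satisfy

$$|G_\theta|\le\mathsf P_\theta,\qquad \int\frac{(dG_\theta)^2}{d\mathsf P_\theta}\le2\omega+4t^2\le3\omega.$$

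Define $G'_\pm$ from $\mathsf Q_\pm$ in the same way, and set

$$\Gamma_{\theta\eta}=\mathsf P_\theta\otimes\mathsf Q_\eta+G_\theta\otimes G'_\eta.$$

This measure is nonnegative and has the required marginals. The added terms average to $\frac14(\mathsf P_+-\mathsf P_-)\otimes(\mathsf Q_+-\mathsf Q_-)$, which gives (16). The mutual information is at most the $\chi^2$-divergence from the product measure, and hence at most $9\omega^2$. □

For $m=n$ and $k=n^{1/(2\alpha+1)}$, we have $\lambda a^2\le2c_0^2$. By (15), Lemmas 3 and 4 apply when $c_0$ is small. They give the lower bound $\Delta$ for equal sizes.

### C. Unequal Sample Sizes

If $m\gg n$, the larger sample nearly determines $\eta$, and Lemma 4 no longer applies. A coupling can then change the apparent value of $\eta$ only slightly. However, the smaller sample says little about $\theta$, so a slight change suffices to offset its evidence. The next lemma makes this compensation exact.

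*Lemma 5:* Let $\mathsf P_\theta$ and $\mathsf Q_\theta$, $\theta\in[-1,1]$, be two families of probability measures with jointly measurable densities. Let $\bar{\mathsf P}$ and $\bar{\mathsf Q}$ be their averages for uniform $\theta$. Suppose that, for all $\theta,\theta'$,

$$\Big|\frac{d\mathsf P_\theta}{d\bar{\mathsf P}}(x)-1\Big|\le\delta(x)\le\frac12,\qquad \int\frac{(d\mathsf Q_{\theta'})^2}{d\mathsf Q_\theta}\le8e^{J(\theta-\theta')^2},$$

and that $\int e^{4J\delta^2}d\bar{\mathsf P}\le C_1$. Then there are couplings $\Gamma_\theta$ of $\mathsf P_\theta$ and $\mathsf Q_\theta$ such that

$$\mathrm E\,\Gamma_\theta=(1-c)\,\mathrm E[\mathsf P_\theta\otimes\mathsf Q_\theta]+c\,\bar{\mathsf P}\otimes\bar{\mathsf Q},\qquad c=\frac1{600C_1}. \tag{17}$$

*Proof:* Put $\delta_\theta=d\mathsf P_\theta/d\bar{\mathsf P}-1$. This function has mean zero in $\theta$, and also in $x$ under $\bar{\mathsf P}$. For independent uniform $\theta,\theta'$,

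$$\bar{\mathsf P}\otimes\bar{\mathsf Q}-\mathrm E[\mathsf P_\theta\otimes\mathsf Q_\theta]=\bar{\mathsf P}(dx)\,\mathrm E\big[\delta_\theta(x)(\mathsf Q_{\theta'}-\mathsf Q_\theta)\big]. \tag{18}$$

We will distribute the right side among the parameter values, in pieces of mass zero.

Fix $x$ with $\delta=\delta(x)>0$. Put $\nu=\lceil1/\delta\rceil$ and $\Lambda=16e^{4J\delta^2}$. Join $\theta$ to $\theta'$ through the points

$$\zeta_i=(1-i/\nu)\theta+(i/\nu)\theta',\qquad 0\le i\le\nu.$$

Let $\zeta,\zeta'$ be consecutive points, in either order. They are within $2\delta$ of each other. By Markov's inequality, $d\mathsf Q_{\zeta'}/d\mathsf Q_\zeta\le\Lambda$ with $\mathsf Q_{\zeta'}$-probability at least $1/2$. Thus $\mathsf Q_{\zeta'}\wedge\Lambda\mathsf Q_\zeta$ has mass at least $1/2$, and its normalization $M$ satisfies $M\le2\mathsf Q_{\zeta'}$ and $M\le2\Lambda\mathsf Q_\zeta$. Write

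$$\mathsf Q_{\zeta'}-\mathsf Q_\zeta=(M-\mathsf Q_\zeta)+(\mathsf Q_{\zeta'}-M).$$

Both pieces have mass zero. The first lies between $-\mathsf Q_\zeta$ and $2\Lambda\mathsf Q_\zeta$, and we assign it to $\zeta$. The second lies between $-\mathsf Q_{\zeta'}$ and $\mathsf Q_{\zeta'}$, and we assign it to $\zeta'$.

Telescope along the path, in the direction given by the sign of $\delta_\theta(x)$. Each point receives at most two pieces, so

$$\delta_\theta(x)(\mathsf Q_{\theta'}-\mathsf Q_\theta)=\sum_{i=0}^\nu B_i,\qquad -2\delta\,\mathsf Q_{\zeta_i}\le B_i\le4\Lambda\delta\,\mathsf Q_{\zeta_i},$$

where each $B_i$ has mass zero.

One of the two weights in $\zeta_i$ is at least $1/2$. Hence $\zeta_i$ has a density $\pi_i\le2$ with respect to the uniform law. Define

$$H_\zeta(x,\cdot)=\sum_{i=0}^\nu\pi_i(\zeta)\,\mathrm E[B_i\mid\zeta_i=\zeta],$$

and set $H_\zeta(x,\cdot)=0$ when $\delta(x)=0$. This signed measure has mass zero. Its average over uniform $\zeta$ is the expectation on the right of (18). Since $(\nu+1)\delta\le2$,

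$$-8\mathsf Q_\zeta\le H_\zeta(x,\cdot)\le256e^{4J\delta(x)^2}\mathsf Q_\zeta.$$

Let $\bar H_\zeta=\int H_\zeta(x,\cdot)\,\bar{\mathsf P}(dx)$. Then $\bar H_\zeta\le256C_1\mathsf Q_\zeta$. Its average over $\zeta$ vanishes, because $\int\delta_\theta\,d\bar{\mathsf P}=0$. Set

$$\Gamma_\zeta(dx,dy)=\mathsf P_\zeta(dx)\mathsf Q_\zeta(dy)+c\,\bar{\mathsf P}(dx)\big[H_\zeta(x,dy)-\bar H_\zeta(dy)\big].$$

Both marginals of the added term vanish. The measure $\Gamma_\zeta$ is nonnegative, because $\bar{\mathsf P}\le2\mathsf P_\zeta$ and $2c(8+256C_1)\le1$. Averaging over $\zeta$ and using (18) gives (17). □

The two sides of (17) are the observable laws of two cell models. On the left, the parameters are always equal. On the right, they are drawn independently with probability $c$, so $\mathrm E|\theta-\eta|=2c/3$.

*Proof of the lower bounds in Theorem 1:* The terms $n^{-1/2}$ and $\rho_n$ follow from the classical arguments [3], [10], with independent samples and $q\equiv1$.

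For the first term, fix a small $t>0$ and compare $p=1+t\psi$ with $p=1+(t+c_0n^{-1/2})\psi$. Their divergences from $q$ differ by order $n^{-1/2}$, and the laws of the samples are close.

For the second, compare $p\equiv1$ with (14) under independent random signs, at resolution $k=n^{2/(4\alpha+1)}$. The Poisson laws have

$$1+\chi^2=\cosh^k(\lambda a^2\|\psi\|_2^2)\le e^{O(c_0^4)}.$$

For small $c_0$, the argument of Lemma 3 gives $R\gtrsim\rho_n$ and $\epsilon^2\gtrsim\rho_n$.

To obtain $\Delta$, take $k$ from (5). By Lemma 3, it suffices to construct the two cell models. We do so by truncating the Poisson family and applying Lemma 5.

For a configuration $x=\{x_1,\dots,x_N\}$, put $S=\sum_i\psi(x_i)$. Then

$$\frac{d\mathsf P_\theta}{d\mathsf P_0}(x)=\prod_i(1+a\theta\psi(x_i)),\qquad \Big|\log\frac{d\mathsf P_\theta}{d\mathsf P_0}\Big|\le a|S|+a^2N. \tag{19}$$

For an event $E$, let $\mathsf P'_\theta=\mathsf P_\theta(\cdot\mid E)$ and $\beta=\sup_\theta\mathsf P_\theta(E^c)$. By (19), the family $\mathsf P'_\theta$ satisfies the first hypothesis of Lemma 5 with

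$$\delta=4(a|S|+a^2N+\beta), \tag{20}$$

provided this is at most $1/2$ on $E$.

*1) Sparse case:* Here $\lambda\le n^{-\tau'}$ for some $\tau'>0$ depending on $\tau$ and $\alpha$. Also, $Ja^2\lesssim c_0^4\log n$. Take $E=\{N\le N_0\}$, where the constant $N_0$ is so large that $\beta\le\lambda^{N_0}\le1/m$.

On $E$, we have $\delta=o(1)$. For small $c_0$, we also have

$$4J\delta^2\le Cc_0^4N_0N\log n+o(1)\le N\log(1/\lambda)+o(1).$$

Under every $\mathsf P_\theta$, the count $N$ is Poisson with mean $\lambda$, so $\mathrm E\lambda^{-N}\le e$. Lemma 5 therefore applies to $\mathsf P'_\theta$ and $\mathsf Q_\theta$, with $C_1$ bounded.

In both resulting models, restore the marginal $\mathsf P_\theta$ by a maximal coupling with $\mathsf P'_\theta$, conditionally on the parameters. This changes the observation with probability at most $\beta=o(1/k)$. Lemma 3 now applies.

*2) Dense case:* Here $\lambda\ge n^{\tau'}$ for some $\tau'>0$, and

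$$\lambda a^2\lesssim c_0^2,\qquad J\lambda a^2\lesssim c_0^4. \tag{21}$$

Under each $\mathsf P_\theta$, we have $|\mathrm ES|\le a\lambda\le\sqrt\lambda$. Bernstein's inequality for Poisson sums gives

$$\mathsf P_\theta(|S|>t\sqrt\lambda)\le Ce^{-t^2/C},\qquad 0\le t\le\log n. \tag{22}$$

Put

$$u=\min\{\log n,\ (40a\sqrt\lambda)^{-1}\},\qquad E=\{N\le2\lambda,\ |S|\le u\sqrt\lambda\}.$$

Then $\beta\le Ce^{-u^2/C}$. When $c_0$ is small, $u$ is large and (20) is at most $1/2$ on $E$.

If $u=\log n$, then $\beta=o(1/m)$. Otherwise, (21) gives $J\lesssim c_0^4u^2$. In either event $J\beta^2$ is bounded. Consequently,

$$4J\delta^2\le C+Cc_0^4S^2/\lambda\quad\text{on }E.$$

By (22), the exponential moment in Lemma 5 is bounded when $c_0$ is small. If $u=\log n$, we finish as in the sparse case.

If $u<\log n$, the discarded event may be too frequent to ignore. We arrange that the second process carries no information when it occurs. The likelihood of $\mathsf Q_\eta$ is log-concave in $\eta$, so $\mathsf Q_\eta\ge\mathsf Q_1\wedge\mathsf Q_{-1}$. By (15) and Markov's inequality, this common part has mass at least $e^{-4J}/4$. Let $M$ be its normalization.

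Since $J\lesssim c_0^4u^2$, a small $c_0$ ensures that $\beta\le e^{-4J}/8$. Hence $\beta M\le\mathsf Q_\eta/2$, and we may write

$$\mathsf P_\theta=(1-\beta)\mathsf P'_\theta+\beta\mathsf P''_\theta,\qquad \mathsf Q_\eta=(1-\beta)\mathsf Q'_\eta+\beta M,$$

with probability measures $\mathsf P''_\theta$ and $\mathsf Q'_\eta$. We have $\mathsf Q_\eta/2\le\mathsf Q'_\eta\le2\mathsf Q_\eta$, so the second moment in (15) increases by a factor of at most $8$.

Apply Lemma 5 to $\mathsf P'$ and $\mathsf Q'$. In both models, use the resulting coupling with probability $1-\beta$, and use $\mathsf P''_\theta\otimes M$ with probability $\beta$. The marginals are now $\mathsf P_\theta$ and $\mathsf Q_\eta$. The observable laws remain equal, since $\theta$ is uniform in both models. Lemma 3 completes the proof. □

## IV. Samples With Limited Dependence

The loss in Theorem 1 does not require strong dependence. Take $m=n$, and allow only couplings with

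$$I(X_1,\dots,X_n;\,Y_1,\dots,Y_n)\le\kappa.$$

Denote the corresponding minimax quantities by $R_\kappa$ and $\epsilon_\kappa$.

*Theorem 2:* Uniformly for $1\le\kappa\le n^{d/(2s+d)}$,

$$\epsilon_\kappa^2\asymp\big(\sqrt\kappa/n\big)^{4s/(4s+d)},\qquad R_\kappa\gtrsim\big(\sqrt\kappa/n\big)^{4s/(4s+d)}.$$

Thus the testing rate for independent samples survives if and only if the *total* mutual information stays bounded. The full loss in (4) already occurs at $\kappa=n^{d/(2s+d)}$, where the information per observation tends to zero.

*Proof:* Take $k=(n^2/\kappa)^{1/(4\alpha+1)}$. Then $k\ge n^{1/(2\alpha+1)}$ and $k^{-2\alpha}\asymp\sqrt{k\kappa}/n$.

Lemma 4 applies with $\omega\lesssim\lambda a^2\lesssim c_0^2$. Given the parameters, the cells are independent. By data processing, the samples constructed in Lemma 3 have mutual information at most

$$9k\omega^2\lesssim c_0^4n^2k^{-1-4\alpha}\le c_0^4\kappa.$$

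For small $c_0$, the couplings are admissible. This proves both lower bounds.

For the upper bound, use (13) at this resolution. Only its last term involves both samples. Let $v$ be the centered projection estimate formed from the second half of the $X$ sample. The term then equals $-2(Q_m-Q)v$.

By Markov's and Bernstein's inequalities, with probability at least $0.99$,

$$\|v\|_2^2\lesssim k/n,\qquad \|v\|_\infty\lesssim\big(\sqrt{k/n}+k/n\big)\log n\lesssim\sqrt{k/\kappa}. \tag{23}$$

The last step uses $\kappa\le n^{1/(2\alpha+1)}$ and $k\kappa\asymp n^2k^{-4\alpha}$.

Let $B$ be the event that (23) holds and $|(Q_m-Q)v|>C\sqrt{k\kappa}/n$. For independent samples and large $C$, Bernstein's inequality conditional on $X$ gives $\Pr(B)\le e^{-200\kappa}$. We now use a standard step from information bounds on selection bias [17], [18]. Data processing applied to $\mathbf 1_B$ shows that, under any admissible coupling,

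$$\Pr(B)\le\frac{\kappa+\log2}{200\kappa}\le0.01.$$

The test of Section II-C therefore works with $\epsilon_0^2=\sqrt{k\kappa}/n$. □

Mutual information also explains the threshold $n^2\log n$ after Theorem 1. Once quantized to polynomially many cells, the smaller sample carries $O(n\log n)$ nats. Cut the larger sample into independent blocks of length $n$. A randomly chosen block then shares, on average, $O(n^2\log n/m)$ nats with the quantized sample. This is the principle behind subsampling in adaptive data analysis [19]. Theorem 1 shows that, for $s<d/4$, no method recovers the classical rate with a sample of smaller order.

## V. Partition Estimators and Finite Alphabets

Algorithm A of [1] cuts the line at every $\ell$th order statistic of the $Y$ sample, with any remainder joined to the last segment. It evaluates the Kullback–Leibler divergence between the empirical measures on these segments. The next result and (4) show that it is rate optimal under unknown dependence.

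*Theorem 3:* Let $d=1$, $m=n$, and $\sigma=\min\{s,1/2\}$. With $\ell=\lceil n^{2\sigma/(2\sigma+1)}\rceil$, Algorithm A has expected absolute error $O(n^{-2\sigma/(2\sigma+1)})$, uniformly over $p,q\in\mathcal F$ and all couplings.

In particular, the choice $\ell\asymp\sqrt n$ used in the experiments of [1] is rate optimal for all $s\ge1/2$.

*Proof:* Here $P_n,Q_n$ are the full empirical measures, and $\phi(p,q)=p\log(p/q)$. Put $T=\lfloor n/\ell\rfloor$, and divide $[0,1]$ into $T$ fixed intervals $A$ of equal $Q$-measure. Let $Z_A$ be the supremum, over subintervals $G\subset A$, of

$$|P_n(G)-P(G)|+|Q_n(G)-Q(G)|.$$

For each sample separately, condition on its count in $A$ and apply the Dvoretzky–Kiefer–Wolfowitz inequality. Together with binomial concentration, this gives $\mathrm EZ_A^2\lesssim1/(nT)$. It also gives, for any fixed small $c>0$,

$$\Pr\big(\max_AZ_A>c/T\big)\le CTe^{-n/(CT)}.$$

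The estimator lies in $[0,\log n]$, so this event is negligible.

Outside it, each segment $G$ of the algorithm meets boundedly many fixed intervals, and conversely. All true and empirical segment probabilities are of order $1/T$. Let $\bar r$ equal $P(G)/Q(G)$ on each segment. By Taylor expansion, the estimate equals

$$\sum_G\phi(P(G),Q(G))+(P_n-P)\log\bar r-(Q_n-Q)\bar r+O\Big(T\sum_AZ_A^2\Big).$$

The function $\bar r$ is the $Q$-average of $p/q$ on each segment, and is uniformly within $O(T^{-\sigma})$ of $p/q$. The first sum is therefore within $O(T^{-2\sigma})$ of the divergence.

In the linear terms, replace $\bar r$ by its analogue for the fixed partition. This costs $O(T^{-\sigma}\sum_AZ_A)$ and leaves terms of expected size $O(n^{-1/2})$. The total expected error is

$$O\big(n^{-1/2}+T^{-2\sigma}+T^{-\sigma}\sqrt{T/n}+T/n\big),$$

which has the stated order. □

On an alphabet of size $k$, equality can be tested from $\Theta(k^{2/3}\epsilon^{-4/3}+k^{1/2}\epsilon^{-2})$ observations when the samples are independent [12]. The $L_1$ distance can be estimated to fixed accuracy from $\Theta(k/\log k)$ observations [13]. Both gains disappear under unknown dependence.

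*Theorem 4:* Let $k$ be sufficiently large and $\epsilon$ sufficiently small. Under arbitrary coupling of two samples of equal size, $\Theta(k/\epsilon^2)$ observations are necessary and sufficient to test $P=Q$ against $\|P-Q\|_1\ge\epsilon$. The same holds for estimating $\|P-Q\|_1$ within $\epsilon$. In both problems the allowed error probability is $1/3$.

*Proof:* Each empirical distribution has expected $L_1$ error at most $\sqrt{k/n}$. The triangle inequality proves sufficiency under every coupling.

For necessity, form $\lfloor k/2\rfloor$ cells of two symbols each. Use the construction of Section III-A with $\psi=\pm1$ on the two symbols and $a=4\epsilon$. If $n=\lfloor ck/\epsilon^2\rfloor$ with $c$ small, then (15) permits Lemma 4. As in Lemma 3, the two laws of the data are within $o(1)$. Under one, $P=Q$. Under the other, $\|P-Q\|_1>2\epsilon$ with probability tending to one as $k\to\infty$. □

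In summary, the classical gains of higher order bias correction, and of testing over estimation, rest on independence between the samples. Without it, the error $\Delta$ is unavoidable, and (10) attains the resulting rate. We have not determined the factors of order $n^{o(1)}$ at $m=n^{1+4s/d+o(1)}$, or a matching upper bound on $R_\kappa$ for intermediate $\kappa$.
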